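\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asp}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcK}{\mathcal{K}}
\newcommand{\mcQ}{\mathcal{Q}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Error Bounds for\\ Meta-Learnt Nonlocal Operator Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the kernel and prediction error bounds of Zhang, You and Yu for MetaNOR. It has three ingredients: (1) one concentration inequality, which serves both meta-training and meta-testing; (2) a dimension count, which reduces the analysis of a local minimizer to three rank-one tests; (3) a maximum-norm estimate for the time stepping. The printed theorem omits three qualifications on which its original proof relies. We restore them, and show by example that the theorem is false without any one of them.
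\end{abstract}

\section{Introduction}

\textit{Nonlocal operator regression} (NOR) replaces a finely layered material by a homogeneous one governed by an integral operator, and fits the kernel of that operator to data \cite{You2020,You2021}. Every new microstructure calls for a new fit. Zhang, You and Yu \cite{ZYY} reduce this cost with MetaNOR, which extracts a few kernel features from known materials and fits only their coefficients on a new one. Their main theorem \cite[Theorem~3.4]{ZYY} bounds the error of the learnt kernel, and of the waves it predicts, when the features come from a local minimizer of a nonconvex objective.

Most of the original proof lies in two theorems quoted from Tripuraneni, Jin and Jordan \cite{TJJ}. The first locates the local minimizers. It combines the Hessian analysis of Ge, Jin and Zheng \cite{GJZ} with several estimates of restricted isometry type, obtains an error bound in the Frobenius norm, and converts it into a subspace angle. The second treats the new task by a separate bias--variance analysis. A discrete energy estimate, based on summation by parts, then gives the prediction bound. This leads to the question: \textit{How little must one know about the data, and about a local minimizer, to reach the same bounds?}

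It turns out to be enough to treat one direction at a time. Let $W$ be the fitted matrix of task kernels and $W^+$ the true one. We must show that a direction annihilated by $W$ is almost annihilated by $W^+$. Adjoining such a direction to the $M$ learnt features gives a space of dimension $M+1$, which contains a null vector of $W^+$. This vector supplies two lines and one parabola through $W$ on which the rank stays at most $M$. Minimality along these three curves is all we need.

\medskip
\noindent\textbf{Main Contributions}:
\begin{enumerate}
\item We prove both error bounds without quoting any result of \cite{ZYY,TJJ,GJZ}. The only probabilistic tools are the scalar Bernstein inequality and the moment bound for sub-Gaussian variables. Appendix~\ref{app:proof} contains the whole proof.
\item The proof needs fewer training samples than the original, and no restriction on the time step.
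\item We identify three qualifications that the original proof needs but the printed statement omits, and prove that none can be dropped. In particular, the unconstrained training objective can have spurious local minimizers.
\end{enumerate}

\section{Nonlocal Operator Regression (NOR)}

We write $\norm{\cdot}$ for the Euclidean or spectral norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\eb_h$ for a standard basis vector. The constants in $\lesssim$ and $O(\cdot)$, and those called $C$ or $C_1$, depend only on the $O(1)$ and $\Theta(1)$ bounds in the hypotheses. A hypothesis written with $\gtrsim$ asks for a sufficiently large constant. The symbol $\tilde O$ also hides logarithms.

A Lipschitz kernel $\gamma$ on $[0,\delta]$, which may change sign, defines the operator
\[
\mcL_\gamma[u](x)=\int_0^\delta\gamma(\xi)\big(u(x+\xi)-2u(x)+u(x-\xi)\big)\,d\xi .
\]
On a grid of size $\Delta x$, put $d=\lfloor\delta/\Delta x\rfloor$. As in the analysis of \cite{ZYY}, a kernel is represented by its grid values $w=(\gamma(\alpha\Delta x))_{\alpha=1}^d$. Its discrete norm and discrete operator are
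\[
\norm{\gamma}^2_{l^2([0,\delta])}=\Delta x\norm{w}^2,\qquad
\mcL_w[u]_i=\Delta x\sum_{\alpha=1}^d w_\alpha(u_{i+\alpha}-2u_i+u_{i-\alpha}).
\]
The last expression is linear in $w$. Each measurement of displacement and loading therefore gives a regression datapoint $(y,s)\in\real\times\real^d$ with $y=s^Tw+\epsilon$.

\section{The Meta-Learning Algorithm}

The materials share a feature matrix $B\in\real^{d\times M}$ with orthonormal columns, where $M<d$. The $N_{train}$ training datapoints satisfy
\[
y_j=s_j^TB\Cb_{\eta(j)}+\epsilon_j .
\]
The task labels $\eta(j)$ are i.i.d.\ uniform on $\{1,\dots,H\}$ and independent of the design and the noise. A new material has kernel $\gamma_{test}$, with grid values $w=B\Cb_{test}$. It supplies $N_{test}\ge2$ datapoints, independent of the training set. The two learning steps of MetaNOR are as follows.

\textbf{Step 1: Meta-Train.} Using only the training set, find a local minimizer $(U,V)\in\real^{H\times M}\times\real^{d\times M}$ of
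\begin{equation}\label{eqn:FO}
f(U,V)=\frac{H}{N_{train}}\sum_{j=1}^{N_{train}}\big(y_j-\eb_{\eta(j)}^TUV^Ts_j\big)^2+\frac14\norm{U^TU-V^TV}_F^2 .
\end{equation}
Let the columns of $B^\circ$ be an orthonormal basis of the column space of $V$.

\textbf{Step 2: Meta-Test.} Let $\Cb^\circ$ minimize $\sum_j(y_j-s_j^TB^\circ\Cb)^2$, summed over the test set, with ties broken by least norm. The learnt kernel $\gamma^\circ$ has grid values $w^\circ=B^\circ\Cb^\circ$.

\subsection{Prediction Error Bounds}

In the prediction task, the true displacement satisfies
\[
\partial_t^2\hat u-\mcL_{\gamma_{test}}[\hat u]=g+\epsilon\quad\text{on }\Omega_{pred}\times[0,T_{pred}],
\]
where $g$ is the loading and $\epsilon(x,t)$ is the modeling error. Put $t^n=n\Delta t$, and denote difference quotients by
\[
\dot u^n=\frac{u^n-u^{n-1}}{\Delta t},\qquad \ddot u^n=\frac{\dot u^{n+1}-\dot u^n}{\Delta t}.
\]
The prediction $\bar u$ solves $\ddot{\bar u}^n-\mcL_{w^\circ}[\bar u^n]=g(\cdot,t^n)$ for $n\ge1$ at the $L_{pred}$ grid points of $\Omega_{pred}$. It takes exact values at the two starting levels and on a boundary layer of width $\delta$. Thus the error $e_i^n=\hat u(x_i,t^n)-\bar u_i^n$ vanishes for $n=0,1$ and for $i\notin\{1,\dots,L_{pred}\}$. The squared energy norm estimated in \cite{ZYY} is
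\[
\mcE^n=\sum_{i=1}^{L_{pred}}(\dot e_i^n)^2+2\Delta x\sum_{\alpha=1}^d\sum_{i=1-\alpha}^{L_{pred}}w^\circ_\alpha(e^n_{i+\alpha}-e^n_i)^2 .
\]
Finally, let $\tau$ be the largest value of $|\ddot{\hat u}-\partial_t^2\hat u|$ on the space-time grid.

\begin{asp}[Design and Noise]\label{asp:design}
In both datasets the pairs $(s_j,\epsilon_j)$ are i.i.d., and $\epsilon_j$ is independent of $s_j$. Moreover $\Ex s_j=0$, $\Ex s_js_j^T=I$, $\Ex\exp(v^Ts_j)\le\exp(\norm{v}^2/2)$ for all $v\in\real^d$, and $\Ex\exp(t\epsilon_j)\le\exp(t^2/2)$ for all $t\in\real$.
\end{asp}

Put $\mathbf T=(\Cb_1,\dots,\Cb_H)^T$. Let $\nu$ be the least eigenvalue of $\mathbf T^T\mathbf T/H$ and $\kappa$ its condition number.

\begin{asp}[Task Diversity]\label{asp:task}
We have $\norm{\Cb_h}=\Theta(1)$ for all $h$ and $\kappa=O(1)$. Consequently $1/\nu\lesssim M$.
\end{asp}

\begin{asp}[Model Consistency]\label{asp:model}
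The displacement $\hat u$ is $C^2$ on the closed space-time domain, boundary layer included, and $|\epsilon(x,t)|\le E$.
\end{asp}

\begin{thm}\label{thm:main}
Let Assumptions \ref{asp:design}--\ref{asp:model} hold, with $N_{train}\ge2M(H+d)$, $N_{test}\gtrsim M\log N_{test}$ and $\norm{\Cb_{test}}=O(1)$. Let Step~1 return any local minimizer of \eqref{eqn:FO} such that
\begin{equation}\label{eqn:rows}
\text{the rows of }UV^T\text{ have length }O(1).
\end{equation}
If $N_{train}\gtrsim Hd\log N_{train}$, condition \eqref{eqn:rows} may be omitted. Put
\[
\mcR=\frac{\max\{H,d\}M^2\log N_{train}}{N_{train}}+\frac{M\log N_{test}}{N_{test}} .
\]
Then, with probability at least $1-O(N_{train}^{-100}+N_{test}^{-100})$,
\begin{equation}\label{eqn:kernel}
\norm{\gamma_{test}-\gamma^\circ}^2_{l^2([0,\delta])}\lesssim\Delta x\,\mcR,
\end{equation}
and, for $1\le n\le T_{pred}/\Delta t$,
\begin{equation}\label{eqn:energy}
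|\mcE^n|\le C_{pred}\,L_{pred}\big(E^2+\tau^2+\Delta x^2+\Delta x\,\mcR\big).
\end{equation}
The constant $C_{pred}$ depends also on $\delta$, $T_{pred}$, the $C^2$ norm of $\hat u$ and the Lipschitz norm of $\gamma_{test}$. If $\partial_t^4\hat u$ is bounded, then $\tau^2\le(\sup|\partial_t^4\hat u|/12)^2\,\Delta t^4$.
\end{thm}

The proof is in Appendix~\ref{app:proof}.

\begin{remark}\label{rem:compare}
Theorem~\ref{thm:main} contains what the argument of \cite{ZYY} yields. It differs from the printed statement by three qualifications, all of which are present in that argument.

(a) The printed statement allows any local minimizer. However, the result it quotes, \cite[Theorem~2]{TJJ}, covers only those interior to a set on which
\[
\max_h\norm{U^T\eb_h}^2\le C_0\,\frac{\operatorname{tr}(\mathbf T^T\mathbf T/H)}{\nu}\sqrt{\frac{\kappa\nu}{H}},\qquad
\norm{U}^2,\ \norm{V}^2\le C_0\sqrt{H\kappa\nu},
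\]
for a constant $C_0$. On that set each row of $UV^T$ has squared length at most $C_0^2\kappa\operatorname{tr}(\mathbf T^T\mathbf T/H)=O(1)$. So \eqref{eqn:rows} covers all of those minimizers.

(b) The factor $L_{pred}$ appears in the last line of the proof in \cite{ZYY}, but not in the statement. It disappears if the sums over $i$ in $\mcE^n$ are replaced by averages.

(c) That proof takes $\tau=O(\Delta t^2)$, which needs more than the $C^2$ regularity assumed there.
\end{remark}

\begin{remark}
In other respects Theorem~\ref{thm:main} is stronger. It needs no bound on $\Delta t$. Its failure probability is within the printed one, because $N_{train}\ge d$. The printed hypothesis $N_{train}\gtrsim\operatorname{polylog}(N_{train},d,H)(\kappa M)^4\max\{H,d\}$ is also relaxed. Under that hypothesis, condition \eqref{eqn:rows} may be omitted whenever $\min\{H,d\}=O(M^4)$.
\end{remark}

\section{Counterexamples on Synthetic Datasets}

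We now show that each qualification in Remark~\ref{rem:compare} is needed. This section plays no part in the proof of Theorem~\ref{thm:main}.

\subsection{Unrestricted Local Minimizers}

\begin{prop}\label{prop:spurious}
Let $M=1$, $H=d$, $N_{train}=d^2$ and $\Cb_1=\dots=\Cb_H=\Cb_{test}=1$. There are distributions satisfying Assumption~\ref{asp:design} for which, with probability tending to $1$ as $d\to\infty$, the objective \eqref{eqn:FO} has a local minimizer with $|B^TB^\circ|\le1/2$.
\end{prop}

For this minimizer $\norm{w-w^\circ}^2\ge3/4$, whatever the test data. With $N_{test}=d$, the printed theorem would give $\norm{w-w^\circ}^2=\tilde O(1/d)$. Since $N_{train}=Hd$ here, the threshold for omitting \eqref{eqn:rows} cannot in general be lowered by more than its logarithm. The construction is in Appendix~\ref{app:spurious}.

\subsection{Wave Propagation}

Take $\Cb_{test}=0$ and noiseless data, so that $w^\circ=w=0$. Take $T_{pred}=1$ and $\Delta x=\Delta t^4\to0$, with sample sizes for which $\mcR\le1$.

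\textbf{The factor $L_{pred}$:} Let $\hat u=(x^2+t^2)/2$ and $g=0$, so that $E=1$ and $\tau=0$. Then $\ddot e_i^n=1$ and $\mcE^n=L_{pred}(n-1)^2\Delta t^2$. At the final step this is of order $L_{pred}$, whereas the printed bound is $\tilde O(1)$.

\textbf{Regularity in time:} Let $\hat u=t^{5/2}$ and $g=\frac{15}{4}t^{1/2}$, so that $\hat u\in C^2$ and $E=0$. At $n=2$ we get $\mcE^n=L_{pred}(2^{5/2}-23/4)^2\Delta t^3$. This is not $L_{pred}\,\tilde O(\Delta t^4)$.

\section{Conclusion}

The error bounds for MetaNOR follow from one concentration inequality, minimality along three curves, and the boundedness of the discrete nonlocal operator. When tasks have few samples, some restriction on the local minimizer is unavoidable. Our counterexample uses a design with occasional very short vectors, and we do not know whether the restriction can be removed for Gaussian designs.

\appendix

\section{Related Works}

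\paragraph{Nonlocal Operator Learning} NOR was developed in \cite{You2020,You2021}. The algorithm and the bounds studied here are due to \cite{ZYY}. We keep that paper's splitting of the consistency error, and replace its energy method by the usual Gronwall argument for a Lipschitz differential equation.

\paragraph{Meta-Learning of Linear Representations} The closest work is \cite{TJJ}, to which the statistical rate for local minimizers is due. We know of no other proof of it. Du et al.\ \cite{Du} treat global minimizers by a covering argument. Sharper rates are known for spectral and moment estimators \cite{Niu,Cai}, and for a two-phase gradient method when each task's design is nearly isometric \cite{Ding}. These results do not concern arbitrary local minimizers of \eqref{eqn:FO}. The interior-point restriction in \cite{TJJ} is also pointed out in \cite{Ding}.

\paragraph{Landscapes of Low-Rank Problems} The usual test direction is the difference between the fitted factors and suitably aligned true factors \cite{GJZ,ChenLi,McRae}. Ha, Liu and Barber \cite{HLB} instead perturb each factor by a rank-one matrix built from singular vectors, and our parabola is of that type. Their recovery theorem assumes restricted strong convexity, which fails here as soon as one task has fewer than $d$ samples. What we add is the choice of directions in Lemma~\ref{lem:core}. It comes from a dimension count like the one in the textbook proof of the Eckart--Young theorem, and it keeps the rows of every test matrix bounded. Lemma~\ref{lem:conc} uses a standard covering of low-rank matrices; compare \cite{CP}. Lemma~\ref{lem:lift} is known: see \cite{Zhu} for balancedness, and \cite{BM} and \cite[Proposition~2.8]{LKB} for the passage to the product. We include its proof.

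\section{Detailed Proof of the Error Bounds}\label{app:proof}

We use two textbook facts \cite[Theorems 2.1 and 2.10]{BLM}. First, if $X$ is sub-Gaussian with variance parameter $\sigma^2$, meaning $\Ex\exp(tX)\le\exp(\sigma^2t^2/2)$ for all $t$, then $\Ex X^{2k}\le k!\,(4\sigma^2)^k$. Second is Bernstein's inequality: if $\xi_1,\dots,\xi_N$ are i.i.d.\ and $\Ex|\xi_1|^k\le\frac12k!\,a\,b^{k-2}$ for all integers $k\ge2$, then their average is within $\sqrt{2at/N}+bt/N$ of $\Ex\xi_1$ with probability at least $1-2\exp(-t)$.

For matrices or column vectors with $H$ rows, put $\ip{Z'}{Z}_H=\operatorname{tr}(Z^TZ')/H$. Given $N$ datapoints and $Z,Z'\in\real^{H\times d}$, put
\[
Z[j]=\eb_{\eta(j)}^TZs_j,\qquad
\ip{Z'}{Z}_N=\frac1N\sum_jZ'[j]Z[j],\qquad
\ip{\epsilon}{Z}_N=\frac1N\sum_j\epsilon_jZ[j].
\]
Write $\norm{Z}_H^2=\ip{Z}{Z}_H$ and $\norm{Z}_N^2=\ip{Z}{Z}_N$. Let $\mcK_r$ be the set of $H\times d$ matrices of rank at most $r$ whose rows have length at most $1$.

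\begin{lem}\label{lem:conc}
Let $(\eta(j),s_j,\epsilon_j)$, $j\le N$, be i.i.d., with $\eta(j)$ uniform and independent of $(s_j,\epsilon_j)$. Let $s_j$ be as in Assumption~\ref{asp:design}, and let $\epsilon_j$ be sub-Gaussian with variance parameter $O(1)$ and $\Ex[\epsilon_js_j]=0$. Suppose $N\ge r(H+d)$, and put $\rho^2=C_1r(H+d)\log N/N$. With probability at least $1-2N^{-100}$,
\begin{equation}\label{eqn:conc}
\big|\ip{Z'}{Z}_N-\ip{Z'}{Z}_H\big|+\big|\ip{\epsilon}{Z}_N\big|\le\rho\,(\norm{Z}_H+\rho)
\qquad\text{for all }Z,Z'\in\mcK_r .
\end{equation}
For matrices with a single nonzero row, the same holds with $\rho^2=C_1d\log N/N$.
\end{lem}

\begin{proof}
Fix $Z,Z'\in\mcK_r$. Let $\xi_j$ be $Z'[j]Z[j]$ or $\epsilon_jZ[j]$; the respective means are $\ip{Z'}{Z}_H$ and $0$. If $z_h$ is row $h$ of $Z$, the Cauchy--Schwarz inequality gives, for $k\ge2$,
\[
\Ex\big[|\xi_j|^k\mid\eta(j)=h\big]\le C^kk!\,\norm{z_h}^k\le C^kk!\,\norm{z_h}^2 .
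\]
Hence $\Ex|\xi_j|^k\le C^kk!\,\norm{Z}_H^2$. By Bernstein's inequality, the left side of \eqref{eqn:conc} is $O(\norm{Z}_H\sqrt{t/N}+t/N)$ except with probability $4\exp(-t)$.

Expanding the rows in an orthonormal basis of their span writes each $Z\in\mcK_r$ as $AQ^T$, where $(A,Q)$ has $r(H+d)$ entries, all in $[-1,1]$. Cut this cube into cells of side $N^{-105}$, and keep one such pair from every cell that contains one. This gives at most $N^{106r(H+d)}$ members of $\mcK_r$, which approximate every member to within $2N^{-104}$ in each row. With $t=300r(H+d)\log N$, the bound above holds for all pairs from this net except with probability $N^{-100}$.

By Markov's inequality, $\frac1N\sum_j(\norm{s_j}^2+\epsilon_j^2)=O(N^{101})$ except with probability $N^{-100}$. Passing to the net then changes $\norm{Z}_H$ and the left side of \eqref{eqn:conc} by $O(N^{-3})$, which proves \eqref{eqn:conc}. Matrices with one nonzero row need only $HN^{106d}$ net points, so for them $t=O(d\log N)$ suffices.
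\end{proof}

From now on $N=N_{train}$, $W^+=\mathbf TB^T$ and $\ell(W)=\frac1N\sum_j(y_j-W[j])^2$. Note that $y_j=W^+[j]+\epsilon_j$.

\begin{lem}\label{lem:lift}
If $(U,V)$ is a local minimizer of \eqref{eqn:FO}, then $W=UV^T$ is a local minimizer of $\ell$ among matrices of rank at most $M$.
\end{lem}

\begin{proof}
Let $A=U^TU-V^TV$. Along $(U\exp(-tA),V\exp(tA))$ the product is constant, and the derivative of $f$ at $t=0$ is $-\norm{UA}_F^2-\norm{VA}_F^2$. So $UA=VA=0$, whence $A^2=0$ and $A=0$. Call a pair with $A=0$ balanced. For such a pair, $(UU^T)^2=WW^T$ and $(VV^T)^2=W^TW$. Thus $W$ determines the Gram matrix of the rows of $\binom UV$, and any two balanced factorizations of $W$ differ by an orthogonal matrix on the right.

Suppose $W_k\to W$ have rank at most $M$ and $\ell(W_k)<\ell(W)$. The singular value decomposition gives bounded balanced factorizations $(U_k,V_k)$ of $W_k$. A subsequence converges to a balanced factorization of $W$, and after one fixed orthogonal change the limit is $(U,V)$. But $f(U_k,V_k)=H\ell(W_k)<f(U,V)$, a contradiction.
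\end{proof}

The next lemma is the core of the proof.

\begin{lem}\label{lem:core}
Assume \eqref{eqn:conc} with $r=2M$. Let $W$ be a local minimizer of $\ell$ among matrices of rank at most $M$, with rows of length $O(1)$. Then $\norm{W^+z}_H\lesssim\rho$ for every unit vector $z$ with $Wz=0$.
\end{lem}

\begin{proof}
Put $D=W-W^+$, so that the claim is $\norm{Dz}_H\lesssim\rho$. We have
\[
\ell(W+Z)=\ell(W)+2G(Z)+\norm{Z}_N^2,\qquad G(Z):=\ip{D}{Z}_N-\ip{\epsilon}{Z}_N .
\]
Let $\norm{x},\norm{x'}\le1$. The matrices $D$ and $Dxx'^T$ lie in a constant multiple of $\mcK_{2M}$. Also $\ip{D}{Dxx^T}_H=\norm{Dx}_H^2$ and $\norm{Dxx'^T}_H\le\norm{Dx}_H$. Hence \eqref{eqn:conc} gives, for a constant $C$ that we now fix,
\begin{equation}\label{eqn:tests}
G(Dxx^T)\ge\tfrac12\norm{Dx}_H^2-C\rho^2,\qquad
\norm{Dxx'^T}_N^2\le C\big(\norm{Dx}_H^2+\rho^2\big).
\end{equation}

Choose an $M$-dimensional subspace $\mcQ\perp z$ that contains the rows of $W$. Since $W^+$ has rank $M$, it annihilates a unit vector
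\[
v=q+\lambda z,\qquad q\in\mcQ,\quad\norm{q}^2+\lambda^2=1 .
\]
Then $Dv=Wv=Wq$. Consider the two lines
\[
W+tDqq^T\qquad\text{and}\qquad W+tDvv^T=W(I+tvv^T).
\]
Both consist of matrices of rank at most $M$, the first because the rows stay in $\mcQ$. So $G(Dqq^T)=G(Dvv^T)=0$, and \eqref{eqn:tests} gives $\norm{Dq}_H+\norm{Dv}_H\lesssim\rho$. Since $\lambda Dz=Dv-Dq$, we are done if $\lambda^2\ge1/2$.

Otherwise $2\norm{q}^2\ge1$. For $K>0$, the rank is also at most $M$ along the parabola
\[
(W+tDzq^T)(I-tKqz^T)=W+t\,(Dzq^T-KDvz^T)-t^2K\norm{q}^2Dzz^T .
\]
Along it, the coefficient of $t^2$ in $\ell$ is $\norm{Dzq^T-KDvz^T}_N^2-2K\norm{q}^2G(Dzz^T)$, and this must be nonnegative. With \eqref{eqn:tests} we obtain
\[
K\big(\tfrac12\norm{Dz}_H^2-C\rho^2\big)\le\norm{Dzq^T-KDvz^T}_N^2
\le2C\big(\norm{Dz}_H^2+\rho^2\big)+2CK^2\big(\norm{Dv}_H^2+\rho^2\big).
\]
Taking $K=6C$ and recalling $\norm{Dv}_H\lesssim\rho$ gives $\norm{Dz}_H\lesssim\rho$.
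\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Meta-train.} Assume \eqref{eqn:rows}, and work on the event of Lemma~\ref{lem:conc} with $r=2M$. A unit vector $z$ orthogonal to the columns of $B^\circ$ satisfies $UV^Tz=0$. By Lemmas~\ref{lem:lift} and~\ref{lem:core}, $\nu\norm{B^Tz}^2\le\norm{W^+z}_H^2\lesssim\rho^2$. Therefore the component $w_\perp$ of $w=B\Cb_{test}$ orthogonal to those columns satisfies
\begin{equation}\label{eqn:perp}
\norm{w_\perp}^2\lesssim\frac{\rho^2}{\nu}\lesssim\frac{\max\{H,d\}M^2\log N}{N}.
\end{equation}

\textbf{Meta-test.} Condition on the training set, and put $c=(B^\circ)^Tw$. The test data can be written as
\[
y_j=p_j^Tc+\zeta_j,\qquad p_j=(B^\circ)^Ts_j,\quad\zeta_j=\epsilon_j+s_j^Tw_\perp .
\]
The vectors $p_j$ satisfy the design assumption in dimension at most $M$. The noise $\zeta_j$ has variance parameter $1+\norm{w}^2=O(1)$, and $\Ex[\zeta_jp_j]=(B^\circ)^Tw_\perp=0$. So Lemma~\ref{lem:conc} applies again, with one task and $r=1$. Its parameter $\rho_1$ satisfies $\rho_1^2\lesssim M\log N_{test}/N_{test}$, and thus $\rho_1\le1/4$. Let $\Sigma$ and $\mu$ be the averages of $p_jp_j^T$ and $\zeta_jp_j$. Then \eqref{eqn:conc} gives $\norm{\Sigma-I}\le2\rho_1\le1/2$ and $\norm{\mu}\le2\rho_1$. Hence $\norm{\Cb^\circ-c}=\norm{\Sigma^{-1}\mu}\le4\rho_1$. It follows that $\norm{w^\circ}=O(1)$ and, by \eqref{eqn:perp},
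\[
\norm{w-w^\circ}^2=\norm{w_\perp}^2+\norm{\Cb^\circ-c}^2\lesssim\mcR .
\]
This is \eqref{eqn:kernel}.

\textbf{Prediction.} In this paragraph constants may depend on the same quantities as $C_{pred}$. For $a\in\real^d$, the operator $\mcL_a$ is bounded in the maximum norm by $4\Delta x\norm{a}_{l^1}\le4\sqrt{\delta\Delta x}\,\norm{a}$. In particular $\Lambda:=4\Delta x\norm{w^\circ}_{l^1}=O(1)$. The error solves $\ddot e^n=\mcL_{w^\circ}[e^n]+\psi^n$, where
\[
\psi=\epsilon+(\ddot{\hat u}-\partial_t^2\hat u)+(\mcL_{\gamma_{test}}-\mcL_w)[\hat u]+\mcL_{w-w^\circ}[\hat u].
\]
The third term is the error of a Riemann sum with a Lipschitz integrand, so
\[
\Psi:=\max_{i,n}|\psi_i^n|\lesssim E+\tau+\Delta x+\sqrt{\Delta x\,\mcR}.
\]
Let $m_n=\norm{e^n}_\infty+\norm{\dot e^n}_\infty$, so that $m_1=0$. From $\dot e^{n+1}=\dot e^n+\Delta t\,\ddot e^n$ and $e^{n+1}=e^n+\Delta t\,\dot e^{n+1}$ we get
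\[
m_{n+1}\le(1+\Delta t)\big((1+\Lambda\Delta t)m_n+\Delta t\,\Psi\big),
\qquad\text{so}\qquad
m_n\le T_{pred}\exp\big((1+\Lambda)T_{pred}\big)\Psi .
\]
Since $\sum_i(e^n_{i+\alpha}-e^n_i)^2\le4\sum_i(e_i^n)^2$, we have $|\mcE^n|\le(1+2\Lambda)L_{pred}\,m_n^2$. This is \eqref{eqn:energy}. The stated bound on $\tau$ is Taylor's formula.

\textbf{Omitting condition \eqref{eqn:rows}.} Let $N\gtrsim Hd\log N$. On the event of the single-row case of Lemma~\ref{lem:conc}, the right side of \eqref{eqn:conc} is at most $1/(2H)$ for single-row matrices. Write row $h$ of $W=UV^T$, if nonzero, as $\beta u^T$ with $\beta>0$ and $\norm{u}=1$, and let $Z=\eb_hu^T$. Rescaling a row does not raise the rank, so $G(Z)=0$ by Lemma~\ref{lem:lift}. That is,
\[
\beta\norm{Z}_N^2=\ip{\eb_h(B\Cb_h)^T}{Z}_N+\ip{\epsilon}{Z}_N .
\]
The left side is at least $\beta/(2H)$ and the right side is $O(1/H)$. So every local minimizer satisfies \eqref{eqn:rows}.

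Lemma~\ref{lem:conc} was used at most twice on the training set and once on the test set, which gives the stated probability.
\end{proof}

\section{Construction of a Spurious Local Minimizer}\label{app:spurious}

\begin{proof}[Proof of Proposition~\ref{prop:spurious}]
\textbf{The distribution.} Let $\epsilon_j$ be a random sign and $\theta_j$ a uniform unit vector. Independently, call sample $j$ \emph{short} with probability $1/(d+1)$, and \emph{long} otherwise. For a parameter $\sigma\in[0,1)$, put $s_j=\sigma\theta_j$ if the sample is short and $s_j=(d+1-\sigma^2/d)^{1/2}\theta_j$ if it is long. Then
\[
\Ex\norm{s_j}^2=d,\qquad \Ex\norm{s_j}^{2k}\le d(d+1)^{k-1}\le d(d+2)\cdots(d+2k-2).
\]
The last product is the corresponding moment of a standard Gaussian vector. By rotation invariance, Assumption~\ref{asp:design} holds. We use the same labels, signs, directions and types for all $\sigma$.

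\textbf{A special task.} Call a task \emph{special} if it has exactly $d-1$ long samples and one short sample. If the total number of samples were Poisson with mean $d^2$, the long and short counts of the tasks would be independent Poisson variables with means $d^2/(d+1)$ and $d/(d+1)$. Each task would then be special independently, with probability of order $d^{-1/2}$. The total equals $d^2$ with probability of order $1/d$. Conditioning on this, the probability that no task is special is $O(d\exp(-c\sqrt d))$ for some $c>0$.

Let $h$ be the first special task and $v_0$ a unit normal to its long samples. The line through $v_0$ is uniformly distributed. With probability tending to $1$, all of the following hold: $|B^Tv_0|<1/2$; the $d$ directions of task $h$ are linearly independent; and every other task has a long sample not orthogonal to $v_0$. Fix such an outcome.

\textbf{The local minimizer.} Let $S_k$ and $Y_k$ be the design matrix and response vector of task $k$. For unit $v$, put
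\[
\phi_k(v,\sigma)=\min_{a\in\real}\norm{Y_k-aS_kv}^2,\qquad\Phi=\sum_k\phi_k .
\]
The function $\phi_k$ is jointly continuous wherever $S_kv\ne0$. Choose a small closed spherical cap $\mcC$ centered at $v_0$, on which $|B^Tv|\le1/2$, and a small $\sigma_1>0$. We may arrange that $\Phi-\phi_h$ is continuous on $\mcC\times[0,\sigma_1]$ and varies there by at most $1/2$.

On $\partial\mcC\times[0,\sigma_1]$ the long samples ensure $S_hv\ne0$, so $\phi_h$ is continuous there. At $\sigma=0$ the short sample has $s_j=0$ and $y_j=\pm1$, which gives $\phi_h\ge1$. Hence $\phi_h>1/2$ on $\partial\mcC$ for all small $\sigma$.

For $\sigma>0$ the matrix $S_h$ is invertible. So $\phi_h(\cdot,\sigma)$ is continuous on $\mcC$, and it vanishes at the unit vectors parallel to $x_\sigma=S_h^{-1}Y_h$. As $\sigma\to0$, the short equation forces $\norm{x_\sigma}\to\infty$, while the long equations keep the component of $x_\sigma$ orthogonal to $v_0$ bounded. Thus $\phi_h(\cdot,\sigma)$ has a zero in $\mcC$ for all small $\sigma>0$. For such $\sigma$, the minimum of $\Phi(\cdot,\sigma)$ over $\mcC$ is attained at an interior point $v$, and is smaller than every boundary value.

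Let $u\in\real^H$ collect the optimal coefficients at $v$. Then $u\ne0$, since otherwise $\Phi(v,\sigma)=\sum_jy_j^2$ would be the largest possible value of $\Phi$. The pair $U=\norm{u}^{-1/2}u$, $V=\norm{u}^{1/2}v$ has zero penalty, and every nearby pair satisfies
\[
f(U',V')\ge\frac{H}{N_{train}}\,\Phi\Big(\frac{V'}{\norm{V'}},\sigma\Big)\ge\frac{H}{N_{train}}\,\Phi(v,\sigma)=f(U,V).
\]
So $(U,V)$ is a local minimizer with $B^\circ=\pm v$. For each outcome fixed above, this holds for all sufficiently small $\sigma>0$. By Fatou's lemma, we can choose a deterministic $\sigma=\sigma(d)>0$ for which it holds with probability tending to $1$.
\end{proof}

\end{document}
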